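# Sharp Gold Panning: The Round Complexity of Context Shuffling for Every Position Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with position bias can be steered toward a relevant document by reordering its context between queries. For this setting, Byerly and Khashabi (2025) bound the number of rounds by $O(\log N/\underline{\mu}^2)$, assuming that the relevant document receives positions of average drift at least $\underline{\mu}$. We remove the assumption and determine the optimal number of rounds. Let $S_m$ be the total drift of the $m$ best positions, $\bar\mu=S_N/N$, and $H=\sum_{m=1}^N1/S_m$. For bounded log-likelihood ratios, $\Theta(H+\log(1/\delta)/\bar\mu)$ rounds are necessary and sufficient for error $\delta$, and greedy belief-based assignment attains the bound. Whenever $H\bar\mu\to\infty$, the threshold is sharp: greedy assignment succeeds after $(1+o(1))H$ rounds, and no adaptive policy improves the leading constant. We then drop boundedness as well. An explicit shortest-path formula gives the optimal expected number of rounds for every profile, up to absolute constants.

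## 1. Introduction

Long-context language models do not read all parts of a prompt equally well, and a document cited from the start of a context may be missed in the middle (Liu et al., 2024). A user with only query access can respond by submitting the same documents in several orders. Each order costs a model call, so the basic question is how many are needed.

Two kinds of reordering have been proposed. **Non-adaptive shuffling**, as in Permutation Self-Consistency (PSC; Tang et al., 2024), draws the orders at random. **Adaptive shuffling**, as in Gold Panning (Byerly and Khashabi, 2025), models positions as noisy detectors and gives the best ones to the most promising documents. The main theorem on Gold Panning (their Theorem 3.1) bounds the number of rounds by $O(\log N/\underline\mu^2)$. It requires bounded log-likelihood ratios, and it assumes that the relevant document receives average drift at least $\underline\mu$.

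The second hypothesis sets aside the main difficulty. The relevant document has to compete with the distractors for good positions, and the outcome depends on the whole history of the search. The theorem also has no accompanying lower bound.

We analyze this competition directly. The answer has a simple informal reading. When about $m$ candidates remain, they share the $m$ best positions, and each receives drift $S_m/m$. Going from $m$ candidates to $m-1$ takes about $1/m$ nats of evidence, and hence $1/S_m$ rounds. This suggests a total of
$$H=\sum_{m=1}^N\frac1{S_m}.$$
We prove that the greedy rule attains this total and that no policy does better.

**Contributions.** (1) **Upper bound:** With no drift assumption, greedy assignment needs $H$ rounds plus a fluctuation term (Theorem 3.1). (2) **Lower bound:** A converse for all adaptive policies matches this in order for every profile and error level, and in the leading constant when $H\bar\mu\to\infty$ (Theorem 3.2, Corollary 3.3). (3) **Unbounded evidence:** Without any bound on likelihood ratios, we determine the expected round complexity up to absolute constants and attain it with a polynomial-time policy (Theorem 3.6).

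## 2. The Search Framework

We use the detector model of Byerly and Khashabi with one relevant document. Logarithms are natural.

### 2.1 Documents and Positions

There are $N\ge2$ documents and $N$ positions. The relevant document, or *target*, $\theta$ is uniform on $\{1,\dots,N\}$. Randomly relabeling the documents turns our upper bounds into bounds for each fixed $\theta$.

Position $j$ has observation laws $P_j=\mathrm{Ber}(\mathrm{TPR}_j)$ and $Q_j=\mathrm{Ber}(\mathrm{FPR}_j)$. The rates are known and lie in $(0,1)$, and $P_j\neq Q_j$ for at least one $j$. The log-likelihood ratio and the *drift* of position $j$ are
$$\ell_j(o)=\log\frac{P_j(o)}{Q_j(o)},\qquad \mu_j=D_{\rm KL}(P_j\|Q_j).$$
A profile is *$L$-bounded* if $L\ge1$ and $|\ell_j(o)|\le L$ for all $j,o$.

### 2.2 Actions, Observations, and Beliefs

In round $t$, a policy uses the history and private randomness to choose a permutation $\sigma_t$, which puts document $i$ in position $\sigma_t(i)$. It then sees conditionally independent bits $O_{t,i}$, with law $P_{\sigma_t(i)}$ if $i=\theta$ and $Q_{\sigma_t(i)}$ otherwise. The accumulated evidence, the posterior, and the odds against document $i$ are
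$$\lambda_{t,i}=\sum_{r\le t}\ell_{\sigma_r(i)}(O_{r,i}),\qquad \pi_{t,i}=\frac{e^{\lambda_{t,i}}}{\sum_ke^{\lambda_{t,k}}},\qquad y_{t,i}=\frac{1-\pi_{t,i}}{\pi_{t,i}}.$$
Ranking by $\pi_{t,i}$ is the same as ranking by the Gold Panning beliefs $1/(1+e^{-\lambda_{t,i}})$.

A policy ends by returning a guess $\hat\theta$. We write $T^*(\delta)$ for the least fixed number of rounds that allows $\Pr(\hat\theta\ne\theta)\le\delta$. We write $\tau^*(\delta)$ for the infimum of the expected number of rounds when the policy may also decide when to stop.

### 2.3 Profile Complexity

For a nonnegative vector $v\in\mathbb R^N$ and real $m>0$, let
$$A_m(v)=\max\Big\{\sum_jx_jv_j:\ \sum_jx_j=1,\ \ 0\le x_j\le\frac1{\min(m,N)}\Big\}.$$
For an integer $m\le N$, this is the mean of the $m$ largest entries. Set
$$S_m=mA_m(\mu),\qquad \bar\mu=\frac{S_N}N,\qquad H=\sum_{m=1}^N\frac1{S_m}.$$
Since $m\bar\mu\le S_m\le N\bar\mu$ for $m\le N$,
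$$1/\bar\mu\le H\le(1+\log N)/\bar\mu.\tag{1}$$

For unbounded profiles, drift overstates the value of rare, decisive observations. For integers $h\ge1$ and $k\ge0$, we therefore define
$$\rho_j(h)=\frac1h\sum_{o\in\{0,1\}}\Big(\sqrt{P_j(o)}-\sqrt{Q_j(o)}\Big)^2\min\{h,\max\{1,\ell_j(o)\}\},\qquad W(k,h)=\frac1{A_{Ne^{-k}}(\rho(h))}.$$
Informally, $W(k,h)$ is the time needed to gain $h$ nats when $Ne^{-k}$ candidates remain. With $n=\lceil\log N\rceil$, let
$$\Gamma=\min_{0=k_0<k_1<\dots<k_r=n}\ \sum_{i=0}^{r-1}W(k_i,\,k_{i+1}-k_i),\tag{2}$$
where the minimum is over integer sequences of any length.

### 2.4 Scoring Objectives

**GP-Belief (greedy assignment).** This is the rule of Byerly and Khashabi. Each round, the document with the $r$-th largest belief goes to the $r$-th best position, with ties broken arbitrarily. After $T$ rounds, a document of largest belief is returned. We order positions by $\mu_j$. Proposition 3.4 covers their original ordering by $|\mathrm{TPR}_j-\mathrm{FPR}_j|$.

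**GP-Match (potential-based assignment).** For a concave function $\omega$ on $(0,\infty)$, define the gain of position $j$ at odds $y$ by
$$G_j(y)=\omega(y)-\mathbb E_{O\sim P_j}\,\omega\big(ye^{-\ell_j(O)}\big).\tag{3}$$
Let $\mathcal E$ consist of the steps $(k_i,k_{i+1}-k_i)$ of a minimizer in (2), together with $(n,\lceil\log(1/\delta)\rceil)$. GP-Match uses
$$\omega(y)=\sum_{(k,h)\in\mathcal E}\frac{W(k,h)}h\int_{Ne^{-k-2h}}^{2Ne^{1-k}}\frac{\min(u,y)}{u^2}\,du.\tag{4}$$
It chooses $\sigma_{t+1}$ to maximize $\sum_i\pi_{t,i}G_{\sigma_{t+1}(i)}(y_{t,i})$. It stops and returns $i$ as soon as $\pi_{t,i}\ge1-\delta$.

### 2.5 Computational Complexity

GP-Belief sorts once per round. GP-Match solves one shortest-path problem on $n+1$ vertices in advance, and one assignment problem, in $O(N^3)$ arithmetic operations, per round.

## 3. Theoretical Properties

We treat bounded profiles first and general profiles afterward. Implicit constants are absolute unless a subscript indicates otherwise. Appendix A contains the proofs.

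### 3.1 Belief Dynamics and Sample Complexity

**Theorem 3.1 (Sample Complexity).** *There is an absolute constant $C$ with the following property. Let the profile be $L$-bounded, let $0<\delta\le1/4$, and put $\Delta=L\log(1/\delta)/\bar\mu$. Then GP-Belief has error at most $\delta$ after any number of rounds*
$$T\ \ge\ H+C\big(\sqrt{H\Delta}+\Delta\big).$$

**Interpretation.** By (1), the bound is always $O(L\log(N/\delta)/\bar\mu)$. To compare it with the earlier theorem, suppose a policy guarantees average drift $\underline\mu$ almost surely, whichever document is relevant. The same histories are possible under every value of $\theta$, so all $N$ documents receive this drift, and $\underline\mu\le\bar\mu\le L$. Even the weakened form of Theorem 3.1 therefore replaces $1/\underline\mu^2$ by $1/\bar\mu$. The full form can save a further factor of order $\log N$ (§4).

### 3.2 Optimality of Signal Anchoring

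**Theorem 3.2 (Lower Bound).** *Let the profile be $L$-bounded, and consider any adaptive policy that uses $T$ rounds.*

*(a) If it succeeds with probability at least $p>0$, then $T\ge H-\dfrac{27}p\sqrt{LH/\bar\mu}$.*

*(b) If its error is at most $\delta\le1/4$, then $T\ge\dfrac{\log(1/\delta)}{20L\bar\mu}$.*

**Corollary 3.3 (Optimal Rate and Sharp Threshold).** *For every $L$-bounded profile and every $0<\delta\le1/4$,*
$$T^*(\delta)=\Theta_L\Big(H+\frac{\log(1/\delta)}{\bar\mu}\Big).$$
*Moreover, fix $\xi\in(0,1)$ and take any sequence of profiles with $H\bar\mu/L\to\infty$. With at least $(1+\xi)H$ rounds, the success probability of GP-Belief tends to $1$. With at most $(1-\xi)H$ rounds, that of every policy tends to $0$.*

**Interpretation.** GP-Belief does no planning, yet in this regime planning cannot improve even its leading constant.

**Proposition 3.4 (Ordering by Youden's Index).** *Suppose GP-Belief orders positions by $d_j=|\mathrm{TPR}_j-\mathrm{FPR}_j|$. Then Theorem 3.1 holds with $H$ and $\bar\mu$ computed from $2d_j^2$ in place of $\mu_j$. If all $\mathrm{FPR}_j$ lie in $[\alpha,1-\alpha]$, this policy needs $O_{L,\alpha}(T^*(\delta))$ rounds.*

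**Proposition 3.5 (Non-Adaptive Shuffling).** *If the permutations are chosen without reference to the observations, as in PSC, then error at most $\delta$ requires $T\ge((1-\delta)\log N-\log2)/\bar\mu$.*

**Interpretation.** Proposition 3.5 is the standard Fano bound, included for comparison. It places non-adaptive methods at the upper end of the range (1), whereas adaptive placement achieves $H$.

### 3.3 Beyond Bounded Likelihood Ratios

A model that cites only a few documents per query has false positive rates of order $1/N$, so $L$ grows with $N$. The next result has no dependence on $L$.

**Theorem 3.6 (Arbitrary Profiles).** *There is an absolute constant $c_0>0$ such that, for every $N\ge2$, every profile, and every $\delta\in[N^{-3},1/4]$,*
$$c_0\,\Gamma\ \le\ \tau^*(\delta)\ \le\ 2880\,\Gamma.$$
*GP-Match attains the upper bound. In addition, $T^*(1/4)=\Theta(\Gamma)$.*

**Interpretation.** With bounded evidence, the search passes through every scale of candidate counts, so its cost is a sum. A decisive citation can skip scales, and the sum becomes a shortest path.

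## 4. Worked Profiles

In the first three examples, $L$ is fixed.

**Smooth position bias.** Let $\mu_j=g(j/N)$ for a fixed continuous $g\ge0$ that is not identically zero, such as a U-shaped curve. For every $\xi>0$, a constant fraction of positions has drift at least $\max g-\xi$. Hence $H\sim\log N/\max g$, and for fixed $\delta\le1/4$,
$$T^*(\delta)\sim\frac{\log N}{\max g}.$$
Non-adaptive shuffling needs at least $(1-\delta-o(1))\log N/\int_0^1g$ rounds.

**Scarce good positions.** Let $\lfloor N^\beta\rfloor$ positions have drift $\mu_+$ and the rest have drift $\mu_-$, for fixed $\beta\in(0,1)$ and $\mu_+>\mu_->0$. For fixed $\delta\le1/4$,
$$T^*(\delta)\sim\Big(\frac\beta{\mu_+}+\frac{1-\beta}{\mu_-}\Big)\log N.$$
The best drift and the mean drift together do not determine this constant.

**A short effective window.** Let $K$ positions have drift $\mu$ and the rest be uninformative. Then $H=(\log K+N/K+O(1))/\mu$, and
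$$T^*(\delta)=\Theta_L\Big(\frac{\log K+(N/K)\log(1/\delta)}\mu\Big).$$
Logarithmically many rounds are thus not always enough. For $K\le N/\log N$ and fixed $\delta$, adaptivity saves a factor of order $\log N$.

**Rare false positives.** Let one position have $\mathrm{TPR}=1/2$ and $\mathrm{FPR}=1/N$, with the rest uninformative. That position has $\rho_j(h)=\Theta(1)$ for all $h\le n$ as $N\to\infty$, so $\Gamma=\Theta(N)$, whereas $H\sim2N/\log N$. Thus $H$ cannot replace $\Gamma$ in Theorem 3.6.

## 5. Related Work

**Position bias in LLMs.** Liu et al. (2024) document the dependence of retrieval on position, and Tang et al. (2024) average it out by shuffling. The detector model and the GP-Belief rule are due to Byerly and Khashabi (2025), whose theorem is the one we strengthen.

**Active hypothesis testing.** Chernoff (1959) initiated the asymptotic theory of adaptive experiments as $\delta\to0$. Naghshvar and Javidi (2013) give non-asymptotic bounds that also track the number of hypotheses. Their bounds divide $\log N$ by a best-case or a worst-case information rate. Here the rate changes as the candidate set shrinks, and $H$ and $\Gamma$ account for that change. Concave functions of the posterior as measures of progress go back to DeGroot (1962). Our potential with $\omega=\log$ is the one used by Naghshvar, Javidi and Wigger (2015). What we add is a choice of $\omega$ fitted to the profile.

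**Search for an anomalous process.** Probing the likeliest cells is a classical strategy (Zigangirov, 1966; Castañón, 1995), and Chandrasekaran and Karp (2014) prove it optimal for finding a biased coin one toss at a time. Cohen and Zhao (2015) find the optimal rate for $K$ identical probes, with $N$ fixed and $\delta\to0$. Huang, Cohen and Zhao (2019) allow the cells to differ. In our problem the probes differ, and the bounds are uniform in $N$.

**Other techniques.** The scale-by-scale reading of $H$ parallels halving algorithms for bandits (Even-Dar et al., 2006). Our lower bounds use standard changes of measure (Verdú and Han, 1994). They enforce the capacity of each position only in expectation, in the spirit of Whittle (1988).

## 6. Conclusion

The cost of context shuffling is governed by $H$ for bounded profiles and by $\Gamma$ in general, and greedy anchoring attains the sharp threshold. Our results assume one target, known rates, and conditionally independent citations, and the absolute constants are not optimized. We have not determined the leading constant when $H\bar\mu$ stays bounded, or the full dependence on $\delta$ for unbounded profiles.

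## Impact Statement

This work is theoretical. Its bounds may help in choosing query budgets from a calibrated profile, to the extent that the detector model describes the system in use.

## A. Proofs

**Setup and notation.** Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ rounds, so that $\sigma_{t+1}$ is $\mathcal F_t$-measurable. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\theta$. Write $X_t=\lambda_{t,\theta}$ for the target's evidence and $J_t=\sigma_t(\theta)$ for its position.

Let $\mathbb P$ be the true law, with expectation $\mathbb E$. Let $\mathbb Q$ be the law under which $\theta$ is uniform but every document behaves as a distractor. On $\mathcal G_t$ we have $d\mathbb P/d\mathbb Q=e^{X_t}$, and under $\mathbb Q$ the index $\theta$ is independent of $\mathcal F_t$. Hence, for any $T$-round policy and any real $x$,
$$\mathbb P(J_t=j,\ X_{t-1}\le x)\le\frac{e^x}N,\qquad \mathbb P(\hat\theta=\theta,\ X_T\le x)\le\frac{e^x}N.\tag{5}$$

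The function $m\mapsto A_m(v)$ is nonincreasing, and it is constant on $(0,1]$ and on $[N,\infty)$. The function $m\mapsto mA_m(v)$ is continuous, piecewise linear and nondecreasing. On $(0,N]$ it interpolates the partial sums of the entries in decreasing order. We also have
$$\sum_j\big(v_j-A_m(v)\big)_+\le mA_m(v).\tag{6}$$
For $m\ge N$ this is immediate. For $m<N$, fewer than $m$ entries exceed $A_m(v)$, so their sum is at most $mA_m(v)$.

Put $B=1/\bar\mu$ and $c(m)=1/A_m(\mu)$. Then $c$ is nondecreasing and $c\le B$. Comparing the sum $H$ with an integral gives
$$H-B\le\int_1^Nc(m)\,\frac{dm}m\le H.\tag{7}$$

### A.1 Three Lemmas

**Lemma A.1 (Sharing Positions).** *Let $V$ be a nonnegative $N\times N$ matrix with rows $V_i$, let $\pi$ be a positive probability vector, and let $\epsilon>0$. Then*
$$\max_\sigma\sum_iV_{i,\sigma(i)}\ge\frac1{1+\epsilon}\sum_iA_{1/(\epsilon\pi_i)}(V_i).$$

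*Proof.* Let $(x_{ij})_j$ attain the maximum defining $A_{1/(\epsilon\pi_i)}(V_i)$. The rows of $x$ sum to $1$. Since $x_{ij}\le\epsilon\pi_i+1/N$, its columns sum to at most $1+\epsilon$. So $x/(1+\epsilon)$ is doubly substochastic, and it is entrywise at most some doubly stochastic matrix. By Birkhoff's theorem, that matrix is a convex combination of permutation matrices. ∎

**Lemma A.2 (Potential Drop).** *Let $\omega$ be concave with a locally absolutely continuous derivative. Define $G_j$ by (3), and put $\Phi_t=\sum_i\pi_{t,i}\,\omega(y_{t,i})$. Under any policy,*
$$\Phi_t-\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge\sum_i\pi_{t,i}\,G_{\sigma_{t+1}(i)}(y_{t,i}).\tag{8}$$
*Moreover, let $\chi(z)=-z^2\omega''(z)$ and $U=e^{-\ell_j(O)}$, and let $I_U$ be the interval between $1$ and $U$. Then*
$$G_j(y)=\mathbb E_{P_j}\int_{I_U}\frac{|U-v|}{v^2}\,\chi(yv)\,dv,\qquad \mu_j=\mathbb E_{P_j}\int_{I_U}\frac{|U-v|}{v^2}\,dv.\tag{9}$$

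*Proof.* We have $\Phi_t=\mathbb E[\omega(y_{t,\theta})\mid\mathcal F_t]$. Condition on $\mathcal F_t$ and $\theta=i$, and write $\Lambda_k=e^{\lambda_{t+1,k}-\lambda_{t,k}}$. Then
$$y_{t+1,i}=\Lambda_i^{-1}\sum_{k\ne i}e^{\lambda_{t,k}-\lambda_{t,i}}\Lambda_k.$$
The variables $\Lambda_k$ with $k\neq i$ have mean $1$ and are independent of $\Lambda_i$. Jensen's inequality gives $\mathbb E\,\omega(y_{t+1,i})\le\mathbb E\,\omega(y_{t,i}/\Lambda_i)$. Averaging over $i$ proves (8).

For (9), Taylor's formula gives
$$\omega(y)+y\omega'(y)(U-1)-\omega(yU)=\int_{I_U}|U-v|\,v^{-2}\chi(yv)\,dv,$$
and $\mathbb E_{P_j}U=1$. The formula for $\mu_j$ is the case $\omega=\log$. ∎

**Lemma A.3 (Moments).** *For an $L$-bounded profile, $\mathbb E_{P_j}\ell_j^2\le3L\mu_j$ and $D_{\rm KL}(Q_j\|P_j)\le2L\mu_j$.*

*Proof.* For the first claim, use $\mu_j=\mathbb E_{P_j}[\ell_j-1+e^{-\ell_j}]$ and
$$x^2\le(2+x_+)(x-1+e^{-x}).$$
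For $x\le0$, this inequality follows from the exponential series. For $x\ge0$, the difference of the two sides is $x-2+(2+x)e^{-x}$, which vanishes at $0$ and is nondecreasing.

For the second claim, use $D_{\rm KL}(Q_j\|P_j)=\mathbb E_{Q_j}[e^{\ell_j}-1-\ell_j]$, $\mu_j=\mathbb E_{Q_j}[\ell_je^{\ell_j}-e^{\ell_j}+1]$, and
$$e^x-1-x\le(1+|x|)(xe^x-e^x+1).$$
For $x\ge0$, compare Taylor coefficients. For $x=-z\le0$, the inequality rearranges to $e^z\ge1+z+z^2/2$. ∎

### A.2 Proof of Theorem 3.1 (Sample Complexity)

We construct a potential that contracts geometrically under GP-Belief. Fix $\eta\in(0,1/2]$, and put $\epsilon=\eta/L$ and $\gamma=\epsilon/4$. For $y>0$, define
$$a(y)=(1-\epsilon)A_{(1+y)/\epsilon}(\mu)+\epsilon\bar\mu,\qquad s(y)=(1+y)a(y),$$
$$w(y)=\exp\Big(\gamma\bar\mu\int_1^y\frac{du}{u\,a(u)}\Big),\qquad \phi(y)=yw'(y)=\gamma\bar\mu\,\frac{w(y)}{a(y)}.$$
The function $a$ is nonincreasing, and $\bar\mu\le a(y)\le A_{(1+y)/\epsilon}(\mu)$. Hence $w$ and $\phi$ are increasing, $\phi\le\gamma w$, and $w(u)\le w(y)(u/y)^\gamma$ for $u\ge y$. Since $mA_m(\mu)$ is nondecreasing, $s'\ge\epsilon\bar\mu$ almost everywhere.

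**The potential.** Let
$$\omega_0(y)=w(y)+y\int_y^\infty\frac{\phi(u)}{u^2}\,du,\qquad \omega(y)=\omega_0(e^Ly).$$
The growth bounds above give $w\le\omega_0\le w/(1-\gamma)$, and therefore
$$\omega(y)\le\frac{e^{\gamma L}}{1-\gamma}\,w(y).\tag{10}$$
Also $\omega_0'(y)=\int_y^\infty\phi(u)u^{-2}du$. So $\omega$ is increasing and concave, with $\chi(z)=\phi(e^Lz)$. Every $v$ in (9) is at least $e^{-L}$, so $\chi(yv)\ge\phi(y)$ and
$$G_j(y)\ge\mu_j\,\phi(y).\tag{11}$$

**Greedy assignment maximizes the guaranteed drop.** Fix a round and omit the time index. We claim that the weights
$$\pi_i\phi(y_i)=\gamma\bar\mu\,w(y_i)/s(y_i)$$
are ordered in the same way as the beliefs. For almost every $y\ge1$,
$$(\log w)'=\frac{\gamma\bar\mu(1+y)}{y\,s}\le\frac{\epsilon\bar\mu}{2s}\le\frac12(\log s)'.$$
Thus $w^2/s$ and $w/s$ are nonincreasing on $[1,\infty)$.

Take $i\ne k$ with $\pi_i\ge\pi_k$, so that $y_i\le y_k$. If $y_i\ge1$, the claim follows. Otherwise, put $z=1/y_i>1$. From $\pi_i+\pi_k\le1$ we get $z\le y_k$. Since $a(1/u)\ge a(u)$ for $u\ge1$, we also have $w(1/z)\ge1/w(z)$. Using $w(1)=1$,
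$$\frac{w(y_i)}{s(y_i)}\ge\frac1{w(z)s(1)}\ge\frac{w(z)}{s(z)}\ge\frac{w(y_k)}{s(y_k)}.$$
This proves the claim. By the rearrangement inequality, GP-Belief maximizes $\sum_i\pi_i\phi(y_i)\mu_{\sigma(i)}$ over all permutations $\sigma$.

**Contraction.** Apply (8), (11), and Lemma A.1 with $V_{ij}=\pi_i\phi(y_i)\mu_j$. Since $1/\pi_i=1+y_i$,
$$\Phi_t-\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\ge\frac1{1+\epsilon}\sum_i\pi_i\phi(y_i)A_{(1+y_i)/\epsilon}(\mu)\ge\frac{\gamma\bar\mu}{1+\epsilon}\sum_i\pi_iw(y_i)\ge\kappa\,\Phi_t.$$
The last step uses (10), with $\kappa=\gamma\bar\mu(1-\gamma)e^{-\gamma L}/(1+\epsilon)$. Hence $\mathbb E\Phi_T\le e^{-\kappa T}\omega(N-1)$.

**Error probability.** An error implies $y_{T,\theta}\ge1$. By Markov's inequality,
$$\mathbb P(\hat\theta\ne\theta)\le\frac{\mathbb E\Phi_T}{\omega(1)}\le2e^{-\kappa T}\,\frac{w(e^LN)}{w(e^L)}.$$
For $u\ge1$ we have $1/a(u)\le c(2u/\epsilon)/(1-\epsilon)$. With $D=2e^L/\epsilon$, (7) gives
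$$\log\frac{w(e^LN)}{w(e^L)}\le\frac{\gamma\bar\mu}{1-\epsilon}\int_D^{DN}c(m)\frac{dm}m\le\frac{\gamma\bar\mu}{1-\epsilon}\,(H+B\log D).$$
The error is therefore at most $\delta$ once
$$T\ge\frac{\gamma\bar\mu}\kappa\Big(\frac{H+B\log D}{1-\epsilon}+\frac B\gamma\log\frac2\delta\Big).$$
Here $\gamma\bar\mu/\kappa=1+O(\eta)$, $\log D=O(L/\eta)$, and $1/\gamma=4L/\eta$. The right side is thus at most $H+O(\eta H+\Delta/\eta)$. Choose $\eta=\min\{1/2,\sqrt{\Delta/H}\}$. ∎

### A.3 Proof of Theorem 3.2 (Lower Bound)

**Part (a).** We may assume $T\le H$. We measure the target's evidence on a scale that advances by at most about one unit per round in expectation. Put $\epsilon=\sqrt{B/H}\le1$ and define
$$m(x)=\epsilon^2Ne^{-(1+\epsilon)x},\qquad f(x)=\int_0^xc\big(m(u_+)\big)\,du.$$
The function $f$ is concave on $\mathbb R$, and $0<f'\le B$.

*Progress per round.* Let $R_t=(f'(X_{t-1})\mu_{J_t}-1)_+$. On the event $\lfloor(X_{t-1})_+\rfloor=k$, we have $X_{t-1}<k+1$ and $f'(X_{t-1})\le c(m(k))$. By (5) and (6),
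$$\mathbb ER_t\le\sum_{k\ge0}\frac{e^{k+1}}N\sum_j\big(c(m(k))\mu_j-1\big)_+\le\sum_{k\ge0}\frac{e^{k+1}m(k)}N=\frac{e\,\epsilon^2}{1-e^{-\epsilon}}\le6\epsilon.$$
By concavity, $f(X_T)\le T+\sum_tR_t+M_T$, where
$$M_T=\sum_{t\le T}f'(X_{t-1})\,(X_t-X_{t-1}-\mu_{J_t})$$
is a sum of martingale differences for $(\mathcal G_t)$. Lemma A.3 gives
$$\mathbb EM_T^2\le3LB\sum_{t\le T}\mathbb E[f'(X_{t-1})\mu_{J_t}]\le3LB(1+6\epsilon)T\le21LBH.$$
Consequently,
$$\mathbb E\big(f(X_T)-T\big)_+\le6\epsilon H+\sqrt{21LBH}\le11\sqrt{LBH}.\tag{12}$$

*Progress required.* By (5), $X_T>\log(pN/2)$ with probability at least $p/2$. On that event, $f(X_T)\ge f(\log N)-B\log(2/p)$. A change of variable and (7) give
$$f(\log N)=\frac1{1+\epsilon}\int_{\epsilon^2N^{-\epsilon}}^{\epsilon^2N}c(m)\frac{dm}m\ge\frac{H-B-2B\log(1/\epsilon)}{1+\epsilon}\ge H-4\sqrt{BH}.$$
Combining these facts with (12),
$$H-4\sqrt{BH}-B\log(2/p)-T\le22\sqrt{LBH}/p.$$
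Since $B\log(2/p)\le\sqrt{BH}/p$, part (a) follows.

**Part (b).** Under $\mathbb Q$, each $J_t$ is uniform. On $\mathcal G_T$, Lemma A.3 therefore gives
$$D_{\rm KL}(\mathbb Q\|\mathbb P)=\frac TN\sum_jD_{\rm KL}(Q_j\|P_j)\le2L\bar\mu T.$$
The event $\hat\theta\ne\theta$ has probability $1-1/N\ge1/2$ under $\mathbb Q$ and at most $\delta$ under $\mathbb P$. By data processing,
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\ge\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta.$$
The last step holds because $4\delta^{4/5}(1-\delta)$ is increasing on $(0,1/4]$ and is less than $1$ at $1/4$. ∎

### A.4 Proofs of the Consequences (§3.2)

**Proof of Corollary 3.3.** Theorem 3.1 gives the upper bound. Theorem 3.2(a) with $p=3/4$ gives
$$T^*(\delta)\ge H-36\sqrt{LBH}\ge H/2-648LB.$$
Part (b) gives $B\le B\log(1/\delta)\le20L\,T^*(\delta)$. Together these yield the lower bound.

For the threshold, apply Theorem 3.1 with $\delta\to0$ slowly enough that $\Delta/H\to0$. Conversely, if $T\le(1-\xi)H$, then Theorem 3.2(a) bounds the success probability by $27\xi^{-1}\sqrt{LB/H}\to0$. ∎

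**Proof of Proposition 3.4.** The proof in §A.2 uses only two facts about the nonzero, nonnegative vector $\mu$: inequality (11), and that positions are sorted by it. Pinsker's inequality gives $\mu_j\ge2d_j^2$, so both facts hold for $(2d_j^2)_j$. The final claim follows from Corollary 3.3 and the chi-squared bound $\mu_j\le d_j^2/(\alpha(1-\alpha))$. ∎

**Proof of Proposition 3.5.** Each $J_t$ is now uniform under $\mathbb P$, so $D_{\rm KL}(\mathbb P\|\mathbb Q)=T\bar\mu$. The event $\hat\theta=\theta$ has probability at least $1-\delta$ under $\mathbb P$ and $1/N$ under $\mathbb Q$. Data processing gives $T\bar\mu\ge(1-\delta)\log N-\log2$. ∎

### A.5 Proof of Theorem 3.6 (Arbitrary Profiles)

By definition, $\rho_j(h)$ is nonincreasing in $h$, and $h\rho_j(h)$ is nondecreasing. Hence $W(k,h)$ is nondecreasing in $h$, and $W(k,h)/h$ is nonincreasing in $h$. Also, $W(k,h)$ is nonincreasing in $k$.

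#### A.5.1 Upper Bound

**Size of the potential.** Each step $(k,h)$ of a path in (2) costs at least $W(n,h)\ge(h/n)W(n,n)$, so $\Gamma\ge W(n,n)$. Since $\lceil\log(1/\delta)\rceil\le3n$, the extra step in $\mathcal E$ costs at most $3\Gamma$. The integral in (4) is at most $2h+1+\log2\le4h$. Thus $0\le\omega\le16\Gamma$.

**Gain at one scale.** The function $\omega$ is concave with a Lipschitz derivative. Fix $(k,h)\in\mathcal E$ and put $M=Ne^{-k}$. Differentiating (4) gives $\chi\ge W(k,h)/h$ almost everywhere on $[Me^{-2h},2eM]$. We claim that
$$G_j(y)\ge\tfrac1{15}\,W(k,h)\,\rho_j(h)\qquad\text{for }y\in[Me^{-h},2M].\tag{13}$$
By (9), it suffices to prove, for $U=e^{-\ell}$, that
$$\int_{I_U\cap[e^{-h},e]}\frac{|U-v|}{v^2}\,dv\ge\frac1{15}\,(1-\sqrt U)^2\min\{h,\max\{1,\ell\}\}.$$
If $U\ge1$, the left side is at least
$$\frac{(\min(U,e)-1)(U-1)}{2e^2}\ge\frac{(\sqrt U-1)^2}{15}.$$
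If $U<1$, the left side equals $\int_0^{\min(\ell,h)}(1-e^{x-\ell})\,dx$. The integrand is nonnegative and concave, so this is at least $\frac12\min(\ell,h)(1-U)$. For $\ell\ge1$, use $1-U\ge(1-\sqrt U)^2$. For $\ell<1$, use $\ell\ge1-U\ge1-\sqrt U$. This proves (13).

**Gain per round.** Before stopping, every $y_i$ exceeds $\delta$. The documents with $\pi_i\ge1/(2N)$ carry at least half of the posterior mass and satisfy $y_i\le2N$. The intervals in (13) cover $[\delta,2N]$, so each such $y_i$ lies in one of them.

For that interval, $1/\pi_i=1+y_i\le3\max(1,M)$. Since $mA_m$ is nondecreasing and $A_M=A_{\max(1,M)}$, we get $A_{1/\pi_i}(\rho(h))\ge A_M(\rho(h))/3$. By (13),
$$A_{1/\pi_i}\big((G_j(y_i))_j\big)\ge\frac1{45}.$$
Lemma A.1 with $\epsilon=1$ and $V_{ij}=\pi_iG_j(y_i)\ge0$ shows that the chosen assignment has value at least $1/180$.

Let $\tau$ be the stopping time. Summing (8) over the rounds before $\tau\wedge T$ gives
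$$\mathbb E[\tau\wedge T]\le180\,\Phi_0\le2880\,\Gamma.$$
Let $T\to\infty$. The stopping rule ensures that the error is at most $\delta$.

Finally, run the policy with $\delta=N^{-3}\le1/8$ and cut it off after $\lfloor8\cdot2880\,\Gamma\rfloor$ rounds. By Markov's inequality its error is at most $1/4$, so $T^*(1/4)=O(\Gamma)$. ∎

#### A.5.2 Lower Bound

We show that any $T$-round policy with success probability at least $5/8$ satisfies $\Gamma=O(T)$. This suffices, because a sequential policy with error at most $1/4$ can be cut off after $\lfloor8\,\mathbb E\tau\rfloor$ rounds.

**Cost of moving the evidence.** Let $\zeta(z)=(z-1)^2/(1+z)$. For $z,u>0$,
$$\zeta(zu)-\zeta(z)-\zeta'(z)z(u-1)=\frac{4z^2(u-1)^2}{(1+z)^2(1+zu)}\le\frac{4(u-1)^2}{1+u}\le8(\sqrt u-1)^2.$$
Given $\mathcal G_{t-1}$, the variable $u=e^{X_{t-1}-X_t}$ has mean $1$, and $(\sqrt u-1)^2$ has mean $\rho_{J_t}(1)$. For $(\mathcal G_t)$-stopping times $\alpha\le\beta\le T$, summing over rounds gives
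$$\mathbb E\big[\zeta(e^{X_\alpha-X_\beta})\mid\mathcal G_\alpha\big]\le8\,\mathbb E\Big[\sum_{\alpha<t\le\beta}\rho_{J_t}(1)\,\Big|\,\mathcal G_\alpha\Big].\tag{14}$$

**Small $N$.** Suppose $\log N<7$, and put $Z=e^{-X_T}=d\mathbb Q/d\mathbb P$. The success event shows that $\mathbb E|Z-1|\ge2(5/8-1/2)=1/4$. By Cauchy–Schwarz and (14),
$$\tfrac1{16}\le2\,\mathbb E\zeta(Z)\le16\,T\max_j\rho_j(1)\le16\,TN/W(0,1).$$
Thus $\Gamma\le nW(0,1)=O(T)$. From now on, assume $\log N\ge7$.

**A successful run traces a path.** Set $\alpha_0=0$. Let $\alpha_{i+1}$ be the first $t\in(\alpha_i,T]$ with $X_t\ge X_{\alpha_i}+1$, and call $(\alpha_i,\alpha_{i+1}]$ a *complete epoch*. If there is no such $t$, set $r=i$ and let the last epoch be $(\alpha_r,T]$.

The levels $k_i=\lfloor X_{\alpha_i}\rfloor$ strictly increase from $k_0=0$. For a round $t$ in epoch $i$, put $K_t=k_i$. This variable is $\mathcal G_{t-1}$-measurable, and $X_{t-1}<K_t+2$. By (5),
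$$\mathbb P(K_t=k,\ J_t=j)\le e^{k+2}/N.\tag{15}$$

Let $h_j=\max\{1,\lceil\max_o\ell_j(o)\rceil\}$, and let $j_i$ be the target's position in the last round of complete epoch $i$. Then $k_{i+1}<k_i+2+h_{j_i}$, so $k_{i+1}-k_i\le2h_{j_i}$.

By (5), $X_T>\log(N/4)$ with probability at least $1/4$. On this event, $X_T<k_r+2$ and $\log N\ge7$ imply $2k_r\ge n$. The sequence $2k_0,2k_1,\dots$, cut off at $n$, is then a path in (2). Hence
$$\Gamma\le\sum_{i<r}W(2k_i,4h_{j_i})\le4\sum_{i<r}W(2k_i,h_{j_i}).$$

Define $g_k(h)=\min\{\Gamma,W(2k,h)\}$ if this value exceeds $2^{-k-4}\Gamma$, and $g_k(h)=0$ otherwise. Capping the terms $W(2k_i,h_{j_i})$ at $\Gamma$ leaves their sum at least $\Gamma/4$. Since the $k_i$ are distinct, the discarded terms total at most $\Gamma/8$. Therefore
$$\mathbb E\sum_{i<r}g_{k_i}(h_{j_i})\ge\frac{\Gamma}{32}.\tag{16}$$

**Charging epochs to rounds.** Put $u_{k,j}=\sup_{h\ge1}g_k(h)\rho_j(h)$. We split the sum in (16) into two parts.

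1. *Terms with $h_{j_i}\ge2$.* A complete epoch ends with a positive increment. A binary position $j$ with $h_j\ge2$ has exactly one outcome $o$ with $\ell_j(o)>0$, and for it $h_j\ge\ell_j(o)>h_j-1\ge h_j/2$. Thus
$$\rho_j(h_j)\ge\tfrac12(1-e^{-1/2})^2P_j(o)\ge P_j(o)/14.$$
Conditioning on $\mathcal G_{t-1}$ in each round, these terms have expected sum at most $14\sum_t\mathbb Eu_{K_t,J_t}$.

2. *Terms with $h_{j_i}=1$.* For $z\le1/e$ we have $\zeta(z)\ge2/7$. By (14), the probability that epoch $i$ is complete, given $\mathcal G_{\alpha_i}$, is at most $28$ times the conditional expectation of the sum of $\rho_{J_t}(1)$ over that epoch. Multiply by $g_{k_i}(1)$ and sum over $i$. These terms have expected sum at most $28\sum_t\mathbb Eu_{K_t,J_t}$.

Together with (16), this gives
$$\frac\Gamma{32}\le42\sum_{t=1}^T\mathbb Eu_{K_t,J_t}.\tag{17}$$

**Bounding the charge per round.** Fix $k$. The nonzero values of $g_k$ lie in the $k+4$ ranges $(2^{-b-1}\Gamma,2^{-b}\Gamma]$, for $0\le b\le k+3$. For each range that occurs, let $h^{(b)}$ be the least $h$ with $g_k(h)$ in that range. Every $h$ with $g_k(h)$ in the same range satisfies
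$$g_k(h)\rho_j(h)\le2\,W(2k,h^{(b)})\,\rho_j(h^{(b)}).$$
Applying (6) with $m=Ne^{-2k}$ to each vector $\rho(h^{(b)})$,
$$\sum_j(u_{k,j}-2)_+\le2\sum_b\sum_j\big(W(2k,h^{(b)})\rho_j(h^{(b)})-1\big)_+\le2(k+4)Ne^{-2k}.$$
By (15),
$$\mathbb Eu_{K_t,J_t}\le2+2e^2\sum_{k\ge0}(k+4)e^{-k}\le110.$$
Substituting into (17) gives $\Gamma=O(T)$. ∎
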